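# The Zero-Error Sum Capacity of Two-User Interference and Multiple-Access Channels Cannot Be Approximated Within Any Factor Below Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a deterministic two-user interference channel, requiring zero error costs at most half of the vanishing-error sum capacity. We prove that it is undecidable whether a given channel loses almost nothing or almost half. Hence no algorithm approximates the zero-error sum capacity within a factor smaller than two, the factor given by time sharing. Approximation within a factor below two is also impossible for the maximal-error sum capacity of two-user discrete memoryless multiple-access channels with deterministic encoders, even when all transition probabilities are positive rationals. The alphabets are finite and are part of the input.

## I. Introduction

When two independent sources share a deterministic channel, a code may be required to work for most pairs of messages or for all of them. Levi, Vilenchik, Langberg and Effros [1] asked how much rate the second requirement costs. They observed that silencing one source limits the loss in sum rate to essentially one half, and they conjectured that some channels lose this much. Their evidence was a bound, at each fixed block length, for channels that either deliver both inputs or erase both.

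Behind that conjecture lies the general task of determining the loss for a given channel.

**Question 1.** Given a deterministic two-user interference channel, can one estimate how much sum rate is lost by requiring zero error?

If both terminals receive the same output, the channel is a multiple-access channel (MAC). Its average-error capacity region then has the single-letter description of Ahlswede and Liao [2], [3]. Dueck [4] showed in 1978 that the region can shrink when the error probability must be small for every pair of messages. For a deterministic channel, this maximal-error criterion is the zero-error criterion. Determining the maximal-error region has remained open (see, e.g., [6]).

**Question 2.** Does the maximal-error capacity region of a two-user discrete memoryless MAC have a computable description?

### A. Our contribution

We answer both questions in the negative. From a Turing machine and a rational $\delta>0$ we construct an integer $q$ and a deterministic channel with $2^{2q}+1$ joint output letters. The channel supports sum rate $(2-\delta)q$ with vanishing error. Its zero-error sum capacity is at least $(2-\delta)q$ if the machine halts, and at most $(1+\delta)q$ otherwise. The upper bound holds at every block length, even if the terminals decode together.

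In particular, the factor two conjectured in [1] is tight as a ratio, and the channels near this extreme cannot be distinguished algorithmically from channels on which zero error is almost free. We do not prove the version of the conjecture in [1] with a vanishing *additive* term.

The channel is an erasure/identity channel in which part of each input is never delivered. In a good code, this hidden part repeats symbols sent at other times, so it defines a graph on the time slots. Erasures stay rare when the graph satisfies certain local constraints. By the recent disproof of the Aldous–Lyons conjecture [13], [14], it is undecidable whether such constraints can be met, even approximately, by a finite graph. Our main task is the converse: every zero-error code that substantially beats time sharing must give rise to such a graph.

Sections II and III give the model, the background and the results. Section IV builds the channel and reduces the main theorem to two propositions, which are proved in Sections V and VI.

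## II. Model

Logarithms are binary unless stated otherwise, and $[m]=\{1,\dots,m\}$.

**Channel.** A deterministic interference channel is a pair $W=(W_1,W_2)$ of functions on a finite set $\mathcal X\times\mathcal Y$. On inputs $(x,y)$, terminal $i$ receives $W_i(x,y)$. We write $W^{(n)}$ for the coordinatewise extension to words of length $n$. Duplicating input letters and adding unused output letters gives a common alphabet, as in [1], without changing any capacity.

**Codes.** Each source maps its message deterministically to a word of length $n$. Terminal $i$ must recover message $i$ from its own output. The messages are independent and uniform on sets of sizes $M_1,M_2$, and the sum rate is $\frac1n\log (M_1M_2)$.

**Capacities.** As in [1], $\mathcal R^{(\varepsilon)}_{W,n}$ is the largest sum rate at length $n$ with error probability at most $\varepsilon$, and $\mathcal R^{(\varepsilon)}_W=\sup_n\mathcal R^{(\varepsilon)}_{W,n}$. If $A,B$ are the codebooks of a zero-error code, then $W^{(n)}$ is injective on $A\times B$. Our upper bound uses only this property.

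**Multiple access.** A MAC is a stochastic matrix $V(z|x,y)$ with one receiver, which decodes both messages. Its maximal-error sum capacity $C_{\max}(V)$ is the supremum of the sum rates attainable with deterministic encoders when the largest error probability over message pairs tends to zero.

## III. Preliminaries and previous work

We first record the time-sharing estimate. Let $a(W)$ be the larger of $\max_y\log|W_1(\mathcal X,y)|$ and $\max_x\log|W_2(x,\mathcal Y)|$. Letting one source repeat a fixed letter achieves $a(W)$ with zero error. Fixing one codeword shows that the other source has rate at most $a(W)$. Thus
$$a(W)\le \mathcal R^{(0)}_W\le 2a(W).\tag{1}$$

### A. Previous work

Dueck's example [4] separates the two error criteria for one deterministic MAC. Its consequences for encoder cooperation are studied in [5]. For the binary AND–OR channel discussed in [1], the zero-error sum capacity is now known to lie between $1$ and $1.0566$ [7], [8].

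Undecidability results are known for the exact solvability of network coding problems [9], for channels with memory [10], and for entanglement-assisted MACs [11]. Alon and Lubetzky [12] showed that a bounded number of powers of a graph need not approximate its Shannon capacity. We know of no earlier result that rules out computing $C_{\max}$ for a memoryless MAC given by a rational matrix.

Several ideas in our proof come from elsewhere. Coupling two words by reading them in opposite orders is due to Demin, and is presented in [7, Lemma 4.1]. The random maps in Lemma 1 are forms of somewhere condensers [16], two-source extractors [17], and non-malleable two-source extractors [18]. Restricting a rectangle until what remains is pseudorandom is familiar from lifting theorems [19]. We prove the versions that we need.

### B. Subgroup tests

Let $\mathsf F$ be a finitely generated free group, let $K\subset\mathsf F$ be finite, and let $\mathcal D$ be a family of subsets of $K$. When $\mathsf F$ acts on a set from the right, call a point $i$ *legal* if $\{g\in K:ig=i\}\in\mathcal D$.

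**Theorem A** (Bowen, Chapman, Lubotzky and Vidick [13]; Bowen, Chapman and Vidick [14]). *From a Turing machine $\mathcal T$ one can compute $\mathsf F,K,\mathcal D$ and a rational $\lambda>0$ with the following properties. If $\mathcal T$ halts, then $\mathsf F$ acts on some nonempty finite set with every point legal. Otherwise, in every action on a nonempty finite set, at least a $\lambda$ fraction of the points are illegal.*

This is Main Theorem II of [13] combined with the main theorem of [14], which strengthens $\mathrm{MIP}^*=\mathrm{RE}$ [15]. A test in [13] is a distribution on finitely many conditions on the stabilizer of a point. We have replaced these conditions by their conjunction.

### C. Erasure/identity channels with hidden inputs

**Definition 1.** Let $Q=2^q$. A channel $W$ is an *erasure/identity channel with hidden inputs* if each input letter $x$ or $y$ has a *visible part* $\bar x$ or $\bar y$ in $[Q]$, and $W(x,y)$ is always either $(\bar x,\bar y)$ or the erasure $(\phi,\phi)$.

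**Theorem 1.** *Given a Turing machine $\mathcal T$ and a rational $\delta\in(0,1)$, one can compute an integer $q\ge1/\delta$ and an erasure/identity channel $W$ with hidden inputs and visible alphabet $[2^q]$ such that:*

1. *$\mathcal R^{(\varepsilon)}_W\ge(2-\delta)q$ for every $\varepsilon>0$.*
2. *If $\mathcal T$ halts, then $\mathcal R^{(0)}_W\ge(2-\delta)q$.*
3. *If $\mathcal T$ does not halt, then for every $n$ and every $A\times B$ on which $W^{(n)}$ is injective, $|A||B|\le2^{(1+\delta)qn}$. In particular, $\mathcal R^{(0)}_W\le(1+\delta)q$.*

An algorithm *approximates* a quantity $R$ *within a factor* $\alpha$ if it outputs $a$ with $a\le R\le\alpha a$.

**Corollary 1.** *For no $\alpha<2$ does an algorithm approximate $\mathcal R^{(0)}_W$ within a factor $\alpha$ for all deterministic two-user interference channels. By (1), the constant two is optimal.*

**Corollary 2.** *For no $\alpha<2$ does an algorithm approximate $C_{\max}$ within a factor $\alpha$ for all deterministic two-user MACs. The same holds for two-user MACs whose transition probabilities are all positive rationals.*

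Thus no single-letter formula that can be evaluated to arbitrary precision describes the maximal-error region of all MACs.

## IV. The channel

The proof of Theorem 1 has two parts. Proposition 1 turns a Turing machine into a local rule for declaring erasures. Proposition 2 bounds the size of arbitrary codes for a channel built from that rule.

**Definition 2.** A *local rule* consists of a finite set $G$ with a distinguished element $e$, nonempty finite sets $\mathcal C$ of *labels* and $\mathcal L$ of *marks*, and a predicate on $\mathcal C\times\mathcal L_0^G$. Here $\mathcal L_0=\mathcal L\sqcup\{0\}$, and $0$ is the *blank*. The rule *fires* when the predicate holds. We require that it never fires when the entry at $e$ is blank.

**Definition 3.** A *pointer system* for a rule is a finite set $J$ with, for each $i\in J$, a label $c_i$ and a map $\pi_i:G\to J\sqcup\mathcal L_0$ satisfying $\pi_i(e)=i$. It is *closed* if every $\pi_i$ takes values in $J$. Given a marking $\ell:J\to\mathcal L_0$, extended to $\mathcal L_0$ as the identity, we say that $i$ *fires* if the rule fires on $(c_i,\ell\circ\pi_i)$.

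**Proposition 1.** *Given $\mathcal T$, an integer $C\ge1$ and a rational $\delta>0$, one can compute a local rule such that:*

(a) *If $\mathcal T$ halts, there is a nonempty closed pointer system in which at most $|J|/C$ points fire under every marking.*

(b) *Otherwise, every pointer system has a marking $\ell:J\to\mathcal L$ under which at least $(1-\delta)|J|$ points fire.*

Fix a rational $\delta\in(0,1)$, and put
$$t=\lceil1/\delta\rceil,\qquad L=20t,\qquad C=\lceil L^2/\delta\rceil .$$
Take the rule of Proposition 1, and put $M=|\mathcal L|$ and $\theta=\delta/(4ML^2|G|)$. Finally, let $p$ be a large integer, and put
$$N=2^p,\qquad q=tp,\qquad Q=2^q.$$
All asymptotic notation refers to $p\to\infty$ with the earlier parameters fixed. Every such estimate below is effective, and is uniform in the block length and the code.

**Lemma 1.** *For large $p$ there are maps $E_1,\dots,E_L:[Q]\to[N]$ and $f:[N]^2\to\mathcal L_0$ with the following properties, where $Z_\ell=\theta^{-1}\mathbf 1\{f=\ell\}-1$ for $\ell\in\mathcal L$, and $\Xi=\mathbf 1\{f\ne0\}$.*

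(P1) *If $T_1,\dots,T_L\subseteq[N]$ have size at most $N^{0.95}$, then at most $N^2$ symbols $v$ satisfy $E_s(v)\in T_s$ for all $s$.*

(P2) *Each matrix $Z_\ell$ has spectral norm at most $N^{0.55}$.*

(P3) *Each $p^2\times p^2$ submatrix of $\Xi$ has mean at most $2M\theta$.*

(P4) *Let $\alpha,\alpha':[N]\to[N]$ and $U,U'\subseteq[N]$. If $\alpha$ has no fixed point in $U$, or $\alpha'$ has none in $U'$, then for every $\ell\in\mathcal L$,*
$$\Big|\sum_{a\in U,\,b\in U'}Z_\ell(a,b)\,\Xi(\alpha(a),\alpha'(b))\Big|\le N^{1.6}.$$

(P5) *For independent uniform $v,v'\in[Q]$, the probability that $f(E_s(v),E_{s'}(v'))\neq0$ for some $s,s'$ is at most $\delta$.*

*Proof.* Choose the maps $E_s$ independently and uniformly. Independently for each entry, let $f$ equal each mark with probability $\theta$, and be blank otherwise.

For fixed $T_1,\dots,T_L$, each symbol satisfies the condition in (P1) independently, with probability at most $N^{-0.05L}=1/Q$. So (P1) fails with probability at most $2^{LN}/(N^2)!=o(1)$.

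Hoeffding's inequality over a $1/4$-net of the unit sphere gives $\|Z_\ell\|=O(\sqrt N)$ with probability $1-o(1)$. The same inequality shows that (P3) fails with probability at most $N^{2p^2}\exp(-2M^2\theta^2p^4)=o(1)$.

For (P4), suppose by symmetry that $\alpha$ has no fixed point in $U$. The graph on $U$ with edges $\{a,\alpha(a)\}$ has at most one cycle in each component. So $U$ splits into three sets, each disjoint from its image under $\alpha$. For one such set $U_1$, condition on all rows of $f$ outside $U_1$. The sum over $U_1\times U'$ then has independent, bounded terms of mean zero. It exceeds $N^{1.6}/3$ in absolute value with probability $\exp(-\Omega(N^{1.2}))$. A union bound over the $MN^{2N}4^N$ choices shows that (P4) fails with probability $o(1)$.

The probability in (P5) has expectation at most $L^2M\theta\le\delta/4$. So (P5) fails with probability at most $1/4$. ∎

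Such maps can be found by exhaustive search. We now define $W$. Source 1 sends a label $c\in\mathcal C$ and a tuple $(x(g))_{g\in G}\in[Q]^G$. Source 2 sends a tuple $(y(g))_{g\in G}\in[Q]^G$. The visible parts are $x(e)$ and $y(e)$. The channel erases exactly when, for some $s,s'\in[L]$, the rule fires on
$$\Big(c,\ \big(f(E_s(x(g)),E_{s'}(y(g)))\big)_{g\in G}\Big).\tag{2}$$

**Proposition 2.** *Suppose that the rule has the property in Proposition 1(b), and that $p$ exceeds a computable threshold. If $W^{(n)}$ is injective on $A\times B$, then $|A||B|\le2^{(1+13\delta)qn}$.*

We derive the main results before proving the two propositions.

*Proof (Theorem 1).* It suffices to prove the three bounds with $13\delta$ in place of $\delta$.

For the first, fix the hidden parts arbitrarily and let the visible parts be independent and uniform. By (P5), an erasure has probability at most $\delta$. So the mutual information between each input and the corresponding output is at least $(1-\delta)q$. With independent random codebooks, and each terminal treating the other source as noise, all smaller rates are achieved with vanishing average error.

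For the second, take the closed system of Proposition 1(a) and identify $J$ with $[n]$. A greedy choice gives a code in $[Q]^n$ with minimum distance greater than $\delta n$ and size at least $2^{-n}Q^{(1-\delta)n}$. To send a word $v$ of this code, source 1 transmits at time $i$ the label $c_i$ and the tuple $x_i(g)=v_{\pi_i(g)}$. To send $v'$, source 2 transmits $y_i(g)=v'_{\pi_i(g)}$.

For each $s,s'$, the map $j\mapsto f(E_s(v_j),E_{s'}(v'_j))$ is a marking of $J$. Hence every pair of messages causes at most $L^2n/C\le\delta n$ erasures, and both terminals decode. The sum rate is at least $2(1-\delta)q-2\ge(2-3\delta)q$.

The third bound is Proposition 2. ∎

*Proof (Corollaries 1 and 2).* If $\alpha(1+\delta)<2-\delta$, an approximation within $\alpha$ separates the two cases of Theorem 1 and so decides the halting problem. This proves Corollary 1. Giving both outputs to one receiver proves the deterministic case of Corollary 2.

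For the positive case, take the channel constructed above and replace its joint output, with probability $\delta$, by a uniformly random output letter. A code with maximal error below $1/2$ must have distinct noiseless outputs. So $C_{\max}\le(1+13\delta)q$ if $\mathcal T$ does not halt.

If $\mathcal T$ halts, use many disjoint copies of the closed system and a code of minimum distance greater than $5\delta n$. This corrects $\delta n$ erasures together with $2\delta n$ altered outputs. The probability of more alterations tends to zero, uniformly in the messages. Thus $C_{\max}\ge2(1-5\delta)q-2$, and it remains to take $\delta$ small. ∎

## V. A local rule from a subgroup test

In this section we prove Proposition 1. Take $\mathsf F,K,\mathcal D,\lambda$ from Theorem A. Let $S$ consist of the free generators and their inverses, and let $G_j$ be the set of reduced words of length at most $j$. Choose $r\ge1$ with $K\subseteq G_r$, and put
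$$k=|G_r|,\qquad \eta=\frac{\lambda}{3k|S|}.$$
Let $d$ be a positive multiple of $r$ with $(1+\eta)^{d/r}\ge C$. We take $G=G_{2d}$, with $e$ the identity.

### A. Growth of patterns

**Definition 4.** A *view* over a set $\Sigma$ is a map $\psi:G\to[k]\times\Sigma$. Its first component is its *coloring* $c$. The view is *consistent* if, for all $w,z\in G_{d-r}$,

- the set $\{g\in K:c(wg)=c(w)\}$ belongs to $\mathcal D$, and
- $\psi(wgz)=\psi(wz)$ for every $g$ in that set.

For $w\in G_d$, the *pattern* of $\psi$ at $w$ is the map $\psi^w(z)=\psi(wz)$ on $G_d$.

**Lemma 2.** *Suppose that $\mathcal T$ does not halt. Any $b\geq 1$ consistent views with distinct values at $e$ have, together, at least $Cb$ distinct patterns.*

*Proof.* For $j\le d$, let $\Pi_j$ be the set of maps $z\mapsto\psi(wz)$ on $G_j$, where $\psi$ is one of the views and $w\in G_j$. Then $|\Pi_0|=b$, and $\Pi_d$ is the set of patterns. It suffices to show that $|\Pi_{j+r}|>(1+\eta)|\Pi_j|$ whenever $j+r\le d$. Suppose this fails, and write $\Pi=\Pi_j$. We construct an action on $\Pi$ with too many legal points.

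For each $\Theta\in\Pi$, fix a pair $(\psi,w)$ that produces it. For $\gamma\in S$, define two elements of $\Pi_{j+r}$ by
$$\widehat\Theta(z)=\psi(wz),\qquad \widehat\Theta_\gamma(z)=\psi(w\gamma z).$$
Each of them determines $\Theta$. Write $\Theta\to_\gamma\Theta'$ if $\widehat\Theta_\gamma=\widehat{\Theta'}$. The maps $\Theta\mapsto\widehat\Theta$ and $\Theta\mapsto\widehat\Theta_\gamma$ are injections into a set of size at most $(1+\eta)|\Pi|$. So $\to_\gamma$ is a partial injection of $\Pi$, defined at all but $\eta|\Pi|$ points. Moreover,
$$\Theta\to_\gamma\Theta'\quad\Longrightarrow\quad \widehat{\Theta'}(z)=\widehat\Theta(\gamma z)\ \text{ whenever } z,\gamma z\in G_{j+r}.\tag{3}$$
By (3), $\Theta\to_\gamma\Theta'\to_{\gamma^{-1}}\Theta''$ implies $\Theta''=\Theta$.

For each free generator $\gamma$, extend $\to_\gamma$ to a permutation. This defines a right action of $\mathsf F$ on $\Pi$. For each $\gamma\in S$, the relation $\Theta\to_\gamma\Theta\gamma$ holds for all but $2\eta|\Pi|$ points. For the inverse of a generator, this follows from the last implication.

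Call $\Theta$ *regular* if $\Theta g\to_\gamma\Theta g\gamma$ for all $g\in G_r$ and $\gamma\in S$. The fraction of irregular points is at most $2k|S|\eta<\lambda$. If $\Theta$ is regular and $g\in K$, applying (3) along the letters of $g$ gives
$$(\Theta g)(z)=\widehat\Theta(gz)\qquad(z\in G_j).$$
By consistency, $\Theta g=\Theta$ if and only if $\widehat\Theta$ has the same color at $g$ and at $e$. The set of such $g\in K$ belongs to $\mathcal D$. So every regular point is legal, contradicting Theorem A. ∎

### B. The rule

In a closed system coming from a finite action, there are no more patterns than points. If $\mathcal T$ does not halt, Lemma 2 supplies $C$ patterns per point. We therefore let a point fire when it is the sole claimant of $C$ patterns.

Let $m=\lceil C^2|G|/\delta\rceil$, and call the elements of $[m]$ *names*. A *claim* is a pair $(w,\Theta)$ with $w\in G_d$ and $\Theta:G_d\to[k]\times[m]$. A *mark* consists of a name and a set of at most $C$ claims. The blank is read as having name $1$ and no claims. A *label* is a map $c:G\to[k]$.

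Given a label $c$ and $\ell\in\mathcal L_0^G$, form the view $\omega(g)=(c(g),\operatorname{name}\ell(g))$. The rule fires if $\ell(e)\ne0$ and at least one of the following holds.

- The view $\omega$ is inconsistent.
- There are $w_1,\dots,w_C\in G_d$, with distinct patterns $\omega^{w_a}$, such that for all $a\in[C]$ and $w\in G_d$,
$$\ell(w_aw^{-1})\text{ contains the claim }(w,\omega^{w_a})\quad\Longleftrightarrow\quad w=w_a.\tag{4}$$

*Proof (Proposition 1).* (a) Let $\mathsf F$ act on a finite set $J$ with every point legal. The graph joining $i$ to $ig\ne i$, for $g\in G_r$, has maximum degree less than $k$. Take a proper coloring $\chi:J\to[k]$, and put $c_i(g)=\chi(ig)$ and $\pi_i(g)=ig$.

Fix a marking. For $g\in K$ we have $\chi(jg)=\chi(j)$ exactly when $jg=j$, so every view is consistent. The pattern that $i$ sees at $w$ depends only on the point $iw$. Call it $\Theta_{iw}$.

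If $i$ fires, the points $j=iw_a$ are distinct for $a\in[C]$. By (4), $w_a$ is the only $w\in G_d$ for which the mark of $jw^{-1}$ contains $(w,\Theta_j)$. So $j$ determines $w_a$, and hence determines $i$. The firing points therefore own disjoint sets of $C$ points each.

(b) Given a pointer system, define a view $\psi_i$ over $J\sqcup[m]$ for each $i$. Its value at $g$ is $(c_i(g),\pi_i(g))$ if $\pi_i(g)\in J$, and $(c_i(g),\operatorname{name}\pi_i(g))$ otherwise. These views have distinct values at $e$.

Let $J_1$ be the set of $i$ for which $\psi_i$ is consistent. Lemma 2 applies to every subset of $J_1$. By Hall's theorem, there are words $w_{i,a}\in G_d$, for $i\in J_1$ and $a\in[C]$, such that all the patterns $\psi_i^{w_{i,a}}$ are distinct.

Give the points of $J$ independent uniform names. Substituting these names turns $\psi_i$ into a view $\omega_i$ over $[m]$. Mark each $i\in J_1$ with its name and the $C$ claims $(w_{i,a},\omega_i^{w_{i,a}})$. Mark every other point with its name and no claims.

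Two distinct elements of $J\sqcup[m]$ become equal under the substitution with probability at most $1/m$. So a point outside $J_1$ has an inconsistent view $\omega_i$, and fires, with probability at least $1-1/m$.

Now let $i\in J_1$ and $a\in[C]$. The marks seen by $i$ contain at most $C|G|$ claims. Consider any of them other than the $a$-th claim of $i$ itself.

- If it belongs to a point of $J$, its pattern differed from $\psi_i^{w_{i,a}}$ before substitution.
- If it belongs to a constant mark, its pattern is fixed, whereas $\omega_i^{w_{i,a}}$ contains the random name of $i$ at $w_{i,a}^{-1}$.

In both cases its pattern equals $\omega_i^{w_{i,a}}$ with probability at most $1/m$. So, except with probability $C^2|G|/m\le\delta$, no such coincidence occurs for any $a$. In that event the $C$ patterns are distinct and (4) holds, so $i$ fires. Averaging gives the required marking. ∎

## VI. An upper bound for every block length

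We now prove Proposition 2. We first pass to a large subrectangle of $A\times B$ that defines a pointer system. We then couple the two codewords so that any prescribed marking of this system appears. With the marking from Proposition 1(b), there are too few outputs for $W^{(n)}$ to be injective.

### A. Extracting a pointer system

We may assume that $A$ and $B$ are nonempty. Take a uniform codeword of $A$, with visible symbols $v_1,\dots,v_n$. We define a *seed* $s_j\in\{0,\dots,L\}$ and a symbol $u_j$ for $j=1,\dots,n$ in turn.

Given the history $(s_i,u_i)_{i<j}$, let $T_s$ be the set of values that $E_s(v_j)$ takes with conditional probability greater than $N^{-0.95}$. If $E_s(v_j)\notin T_s$ for some $s$, let $s_j$ be the least such $s$, and let $u_j=E_{s_j}(v_j)$. Otherwise let $s_j=0$ and $u_j=v_j$. For every history:

(H1) The pair $(s_j,u_j)$ has at most $LN+N^2\le2N^2$ possible values, by (P1).

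(H2) Each value with $s_j\ne0$ has conditional probability at most $N^{-0.95}$.

Define $(s'_j,u'_j)$ for $B$ in the same way, but in the order $j=n,\dots,1$. From now on, all these quantities are fixed functions of the codewords.

Restrict $A$ and $B$ so that both seed sequences and the labels $c_1,\dots,c_n$ are constant. We can do this while keeping a $2^{-O(n)}$ fraction of the rectangle. Let $J_0=\{j:s_j\ne0,\ s'_j\ne0\}$. A *slot* is a pair $\sigma=(i,g)\in J_0\times G$. It has two functions
$$h_\sigma=E_{s_i}(x_i(g)),\qquad h'_\sigma=E_{s'_i}(y_i(g)),$$
one of each codeword.

We shall shrink the rectangle and a set $J$, initially $J_0$. Probabilities refer to the uniform distribution on the current rectangle.

- A slot is *constant* if $f(h_\sigma,h'_\sigma)$ is constant on the rectangle.
- A slot is a *copy* of $j\in J$ if $h_\sigma=u_j$ and $h'_\sigma=u'_j$ throughout the rectangle. The slot $(j,e)$ is a copy of $j$.
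- The symbol $u_j$ is *heavy* if its conditional probability given $u_{<j}$ exceeds $N^{-0.9}$. For $u'_j$ we condition on $u'_{>j}$.

Put $\xi=2^{-\sqrt p}$. As long as possible, perform one of the following operations, keeping at least a $\xi$ fraction of the current rectangle.

1. Pass to a subrectangle on which a nonconstant slot becomes constant.
2. Pass to a subrectangle on which a slot that is not a copy of any point of $J$ becomes one.
3. For some $j\in J$, restrict to the event that $u_j$ is heavy, or to the event that $u'_j$ is heavy. Then delete $j$ from $J$.

Operation 1 occurs at most $|G|n$ times. So does operation 2, since it decreases the number of distinct pairs of functions $(h_\sigma,h'_\sigma)$, and no restriction increases that number. Operation 3 occurs at most $n$ times. The final rectangle therefore satisfies
$$|A^*||B^*|\ge2^{-O(n\sqrt p)}|A||B|,\tag{5}$$
where $A,B$ are the original codebooks.

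Suppose that $b$ positions were deleted because $u_j$ was heavy. At each of them, every word of $A^*$ has a prescribed nonzero seed, and has $u_j$ in a list of size at most $N^{0.9}$ determined by $u_{<j}$. Successive conditioning and (H2) give $|A^*|/|A|\le N^{-0.05b}$. The same argument applies to $B$. With (5), this yields
$$|J_0\setminus J|=O(n/\sqrt p).\tag{6}$$

From now on, $\Pr$ and $\mathbb E$ refer to the uniform distribution on $A^*\times B^*$. Call a slot *free* if it is neither constant nor a copy. Since no operation applies, for every $j\in J$ and every free slot $\sigma$ we have
$$\Pr[u_j\text{ heavy}]<\xi,\qquad \Pr[u'_j\text{ heavy}]<\xi,\tag{7}$$
$$\Pr[h_\sigma=u_j]\,\Pr[h'_\sigma=u'_j]<\xi,\tag{8}$$
$$\max_a\Pr[h_\sigma=a]<(M+1)\xi,\qquad\max_a\Pr[h'_\sigma=a]<(M+1)\xi.\tag{9}$$
For (9), note that otherwise we could fix one of the two functions, and then fix the value of $f$ by restricting the other codebook.

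Define a pointer system on $J$ with labels $c_i$ as follows. If $(i,g)$ is a copy of some $j$, put $\pi_i(g)=j$, choosing $\pi_i(e)=i$. Otherwise, let $\pi_i(g)$ be the value of $f$ if the slot is constant, and the blank if it is free.

### B. Realizing a marking

For distributions $\mu,\mu'$ on $[N]$, we regard a function on $[N]^2$ as an integral operator from $L^2(\mu')$ to $L^2(\mu)$, with norm $\|\cdot\|_{\rm op}$.

**Lemma 3.** *Let $U,U'$ be the sets of points of mass at most $N^{-0.9}$ under $\mu,\mu'$, and suppose that $\mu(U),\mu'(U')\ge1/2$. For each $\ell\in\mathcal L$ there is a function $\Gamma$, supported on $U\times U'$ and of mean zero in each variable separately, such that $-1\le\Gamma\le O(1)$ and*
$$\Big\|\Gamma-\frac{Z_\ell\mathbf 1_{U\times U'}}{1+6/p}\Big\|_{L^2(\mu\otimes\mu')}=O(pN^{-0.35}).\tag{10}$$
*Moreover, $\|\Gamma\|_{\rm op}\le N^{-1/3}$, and the distribution $(1+\Gamma)\,\mu\otimes\mu'$ gives $\{f\ne\ell\}$ mass at most $\mu(U^c)+\mu'(U'^c)+O(1/p)$.*

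*Proof.* Work first on $U\times U'$ with the conditioned measures. By (P2), $Z_\ell$ has operator norm at most $\rho=2N^{-0.35}$. So its row means and its column means have $L^2$ norm at most $\rho$. The rows whose mean exceeds $1/p$ in absolute value therefore have mass at most $p^2\rho^2$, and likewise for columns.

Set these rows and columns to zero. This changes the function by $O(p\rho)$ in $L^2$, and leaves every row and column mean at most $2/p$ in absolute value. Now subtract the row and column means and add the overall mean. This changes the function by at most $6/p$ pointwise, and by $O(p\rho)$ in $L^2$. Divide by $1+6/p$ and extend by zero. The result is centered, lies in the required range, and satisfies (10).

The operator bound follows from (P2) and (10). The last assertion follows from (10), since $Z_\ell=-1$ wherever $f\ne\ell$. ∎

Fix a marking $(\ell_j)_{j\in J}$ with values in $\mathcal L$. Let $\mu_j$ be the conditional law of $u_j$ given $u_{<j}$, and let $\mu'_j$ be that of $u'_j$ given $u'_{>j}$. If $j\in J$ and Lemma 3 applies to these laws, let $\Gamma_j$ be the function that it gives for $\ell_j$. Otherwise put $\Gamma_j=0$. Thus the choice of $\Gamma_j$ depends on $(u_{<j},u'_{>j})$. For complex $\zeta$, define on $A^*\times B^*$
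$$D_\zeta=\prod_{j=1}^n\big(1+\zeta\,\Gamma_j(u_j,u'_j)\big).$$

**Lemma 4.** *The function $D_1$ is the density of a probability measure $\Pr_1$, and $D_1\le2^{O(n)}$. For every $j\in J$,*
$$\Pr\nolimits_1[f(u_j,u'_j)\ne\ell_j]=o(1).$$
*If $|\zeta|\le N^{1/3}$, then for all functions $F$ on $A^*$ and $F'$ on $B^*$,*
$$|\mathbb E[D_\zeta FF']|\le\|F\|_2\|F'\|_2.\tag{11}$$

*Proof.* Lemma 3 gives $0\le D_1\le 2^{O(n)}$. Average $D_1$ over $u_n,u_{n-1},\dots,u_{j+1}$, in that order, and then over $u'_1,\dots,u'_{j-1}$. At each step only one remaining factor involves the variable, and its conditional mean is one. Hence
$$\mathbb E[D_1\mid u_{\le j},u'_{\ge j}]=1+\Gamma_j(u_j,u'_j).$$
In particular, $\mathbb E D_1=1$. By (7), for $j\in J$ the hypothesis of Lemma 3 fails with probability at most $4\xi$. That lemma now bounds the probability of a wrong mark by $O(\xi+1/p)$.

For (11), put $F'_0=\mathbb E[F'\mid u']$ and
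$$F'_j(u_{\le j},u'_{>j})=\sum_{u'_j}\mu'_j(u'_j)\big(1+\zeta\Gamma_j(u_j,u'_j)\big)F'_{j-1}(u_{<j},u'_{\ge j}).$$
The kernel $1+\zeta\Gamma_j$ preserves constants, and it maps mean-zero functions to mean-zero functions with norm at most $|\zeta|N^{-1/3}\le1$. So $\|F'_j\|_2\le\|F'_{j-1}\|_2$. Since $\mathbb E[D_\zeta FF']=\mathbb E[FF'_n]$, the Cauchy–Schwarz inequality gives (11). ∎

Thus copies carry the intended marks. The next lemma shows that free slots stay blank, however they depend on the messages.

**Lemma 5.** *Every free slot $\sigma$ satisfies $\Pr_1[f(h_\sigma,h'_\sigma)\ne0]\le2M\theta+o(1)$.*

*Proof.* Write $h,h'$ for the two functions, and consider the polynomial
$$\Phi(\zeta)=\mathbb E[D_\zeta\,\Xi(h,h')].$$
We must bound $\Phi(1)$.

*The constant term.* By (9), the laws of $h$ and $h'$ have all masses at most $p^{-2}$. They are therefore mixtures of uniform distributions on sets of size $p^2$. Since $h$ and $h'$ are independent, (P3) gives $\Phi(0)\le2M\theta$.

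*Terms of degree at least two.* Write $\Xi(h,h')=\sum_a\mathbf 1\{h=a\}\,\Xi(a,h')$. For $|\zeta|\le N^{1/3}$, (11) gives
$$|\Phi(\zeta)|\le\sum_a\sqrt{\Pr[h=a]}\le\sqrt N.$$
By Cauchy's estimate, the coefficient of $\zeta^b$ is at most $N^{1/2-b/3}$ in absolute value. The coefficients with $b\ge2$ contribute $O(N^{-1/6})$ in total.

*The linear term.* We have $\Phi'(0)=\sum_{j\in J}\mathbb E\Delta_j$, where
$$\Delta_j=\mathbb E\big[\Gamma_j(u_j,u'_j)\,\Xi(h,h')\mid u_{<j},u'_{>j}\big].$$
Under this conditioning, $(u_j,h)$ and $(u'_j,h')$ are independent. Let $I_j$ be the mutual information, in nats, between $u_j$ and $h$ for the given value of $u_{<j}$. Let $\kappa_j$ be the conditional probability that $h=u_j$ and $u_j$ is not heavy. Define $I'_j$ and $\kappa'_j$ in the same way, as functions of $u'_{>j}$. By the chain rule,
$$\sum_j\mathbb EI_j\le p,\qquad\sum_j\mathbb EI'_j\le p.\tag{12}$$
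We claim that
$$|\Delta_j|=O\big(N^{-1/3}(I_j+I'_j)+(I_j+I'_j)^{3/2}\big),\tag{13}$$
$$|\Delta_j|=O\big(\kappa_j\kappa'_j+N^{-0.2}\big).\tag{14}$$
Both are trivial if $\Gamma_j=0$, so assume that $\Gamma_j$ comes from Lemma 3.

For (13), let $1+r_a$ be the density with respect to $\mu_j$ of the law of $u_j$ given $h=a$, and let $H_a$ be its relative entropy. Then $I_j$ is the average of $H_a$. Define $r'_b$ and $H'_b$ similarly. Since $\Gamma_j$ is centered, $|\Delta_j|$ is at most the average of $|\langle r_a,\Gamma_jr'_b\rangle|$ over independent values $a,b$ of $h,h'$.

Split $r_a=r_a^{\rm lo}+r_a^{\rm hi}$ according to whether $r_a\le1$ or $r_a>1$, and split $r'_b$ likewise. For $r\ge-1$ we have $(1+r)\ln(1+r)-r\ge\frac13\min(r^2,|r|)$. Hence
$$\|r_a^{\rm lo}\|_2^2+\|r_a^{\rm hi}\|_1\le3H_a.$$
Pinsker's inequality also gives $\|r_a\|_1\le\sqrt{2H_a}$. Bound the pairing of the two low parts by the operator norm, and the remaining terms by $|\Gamma_j|=O(1)$. This gives
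$$|\langle r_a,\Gamma_jr'_b\rangle|=O\Big(N^{-1/3}\sqrt{H_aH'_b}+H_a\sqrt{H'_b}+H'_b\sqrt{H_a}\Big).$$
Averaging and Jensen's inequality yield (13).

For (14), use (10) to replace $\Gamma_j$ by $(1+6/p)^{-1}Z_{\ell_j}\mathbf 1_{U\times U'}$. The conditional joint laws can be realized as $h=\alpha(u_j)$ and $h'=\alpha'(u'_j)$, where $\alpha,\alpha'$ are random maps independent of each other and of $u_j,u'_j$. Fix these maps, and divide $U\times U'$ into three rectangles:
$$\{\alpha(a)\ne a\},\qquad\{\alpha(a)=a,\ \alpha'(b)\ne b\},\qquad\{\alpha(a)=a,\ \alpha'(b)=b\}.$$
On $U$ and $U'$, the weights $N^{0.9}\mu_j$ and $N^{0.9}\mu'_j$ lie in $[0,1]$, so they are averages of indicator functions. By (P4), each of the first two rectangles contributes at most $N^{1.6-1.8}$. The third contributes at most its mass divided by $\theta$, and its mass has expectation $\kappa_j\kappa'_j$. This proves (14).

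We now sum over $j$, distinguishing three cases.

1. If $I_j+I'_j\le p^{-4}$, then (13) gives $|\Delta_j|=O(p^{-2})(I_j+I'_j)$. By (12), these terms contribute $O(1/p)$ in expectation.
2. If $I_j+I'_j>p^{-4}$ and $\min(\kappa_j,\kappa'_j)\le p^{-6}$, then (14) gives $|\Delta_j|=O(p^{-6})$. By (12), the expected number of such $j$ is at most $2p^5$. They contribute $O(1/p)$.
3. Otherwise $\kappa_j,\kappa'_j>p^{-6}$. Put $\beta_j=\Pr[\kappa_j>p^{-6}]$ and $\beta'_j=\Pr[\kappa'_j>p^{-6}]$. By independence, these terms contribute $O(\sum_j\beta_j\beta'_j)$.

It remains to bound the last sum. Under the product of the conditional marginals of $u_j$ and $h$, the event defining $\kappa_j$ has probability at most $N^{-0.9}$. By Pinsker's inequality, $\kappa_j>p^{-6}$ therefore implies $I_j=\Omega(p^{-12})$. So (12) gives $\sum_j\beta_j=O(p^{13})$, and likewise for $\beta'_j$. Markov's inequality and (8) give $\beta_j\beta'_j\le p^{12}\xi$. Hence
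$$\sum_j\beta_j\beta'_j\le p^6\sqrt\xi\sum_j\sqrt{\beta_j\beta'_j}=O(p^{19}\sqrt\xi)=o(1).$$
Thus $\Phi'(0)=o(1)$, and the lemma follows. ∎

### C. Counting outputs

*Proof (Proposition 2).* Choose a marking of the pointer system of Section VI-A under which at least $(1-\delta)|J|$ points fire, and form the corresponding measure $\Pr_1$.

Consider a firing point $i$, and the test (2) at time $i$ with seeds $(s_i,s'_i)$. By Lemmas 4 and 5, all its entries agree with $\ell\circ\pi_i$, except with probability at most $|G|(2M\theta+o(1))\le\delta$. So the expected number of unerased positions in $J$ is at most $2\delta n$.

Let $\mathcal E$ be the set of pairs in $A^*\times B^*$ with at most $4\delta n$ unerased positions in $J$. Then $\Pr_1(\mathcal E)\ge1/2$. The bound on $D_1$, together with (5), gives
$$|\mathcal E|\ge2^{-O(n\sqrt p)}|A||B|.$$

The output of a pair in $\mathcal E$ is determined by the following data.

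- The sequences $u$ and $u'$. By (H1), there are at most $(2N^2)^{2n}$ choices.
- The set of erased positions, with at most $2^n$ choices.
- At most one further visible symbol at each position outside $J_0$. At such a position one seed is zero, so one visible symbol is already given by $u$ or $u'$. There are at most $Q^n$ choices.
- Both visible symbols at each unerased position of $J_0$. By (6), there are at most $Q^{(8\delta+o(1))n}$ choices.

Since $W^{(n)}$ is injective on $\mathcal E$ and $p\le\delta q$, we obtain
$$\tfrac1n\log(|A||B|)\le q+4p+8\delta q+o(q)\le(1+13\delta)q$$
for all sufficiently large $p$. The threshold on $p$ is computable and does not depend on $n$, $A$ or $B$. ∎

## VII. Conclusion and open problems

For deterministic two-user channels, the ratio of zero-error to vanishing-error sum capacity lies between one half and one. We have shown that no algorithm distinguishes channels near one end of this range from channels near the other. In particular, no computable bound on the block length ensures that the best zero-error code of at most that length comes within a fixed factor below two of capacity. For multiple-access channels, passing from average to maximal error turns a single-letter problem into an uncomputable one.

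Three questions remain.

1. With $k$ sources, time sharing gives a factor $k$. Is that also the best computable guarantee? Our coupling uses two opposite orders and does not extend directly.
2. Does uncomputability persist for erasure/identity channels without hidden inputs?
3. Our alphabets grow with the machine. Is there a single MAC with rational transition probabilities whose maximal-error sum capacity is an uncomputable real number?
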